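\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\CC}{\ensuremath{\mathbb C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Scale-free polygonal formations with unequal angles and sides: bounded gains and polynomial convergence bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ planar agents on a daisy chain whose two ends are at rest. Every other agent applies constant linear feedback to the relative positions of its two neighbors, without communication or a common orientation. Garcia de Marina, Jayawardhana and Cao stabilized in this way the shapes with equal sides and equal turning angles below $2\pi/(n-1)$. We allow arbitrary angles and nonzero sides, with one complex gain per agent computed offline. Stabilizing gains exist if and only if the two end vertices differ and the shape contains three distinct points. If, in addition, every three consecutive vertices are distinct, we construct feedback weights of modulus at most one that give overshoot at most $\sigma^C$ and time constant at most $\sigma^Cn^3/\gamma$. Here $C$ is an absolute constant, $\gamma$ is the normalized distance between the ends, and $\sigma$ is one plus the total turning angle plus a ratio of local distances. Among all such weights, the product of overshoot and time constant is optimal up to a power of $\sigma$. For convex polygons with a bounded ratio of local distances, it is optimal up to a constant factor.
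\end{abstract}

\end{frontmatter}

\section{Introduction}
A team of robots that has to keep a geometric pattern should do so with few sensing links and, if possible, without radio messages or a compass (see \cite{oh2015} for a survey of \emph{formation control}). The algorithm of \cite{source} meets these demands for some polygons. The agents are connected in series, in a \emph{daisy chain}. Each inner agent rotates its two measured relative positions and moves along their sum, while the two end agents fix the scale and the orientation. The main theorem of that paper treats equal sides and a common turning angle $\theta^*$, and it locates the threshold of exponential stability at $|\theta^*|=2\pi/(n-1)$. These shapes are equally spaced points on a line or on an arc of a circle. With unequal angles the algorithm can fail, even for a rhombus (Section \ref{sec: ex}).

That algorithm belongs to the family of \emph{complex Laplacian} laws of \cite{lin2013,lin2014}, which are the closest earlier work for general shapes. They show that, for generic shapes on suitably connected graphs, stability can be obtained by giving each agent its own complex gain. The underlying result is due to \cite{ballantine1970}, after \cite{fisher1958}: a complex matrix with nonzero leading principal minors has a diagonal multiple with positive eigenvalues. On a chain this applies whenever the vertices are pairwise distinct, and then even the whole spectrum can be assigned (\cite{friedland1975}). These are existence results. The classical construction adds the agents one by one, each with a sufficiently small gain, and so it creates $n-2$ nested time scales. To our knowledge, no convergence time polynomial in $n$ has been established for general polygons under bounded gains.

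Other approaches reach general shapes on sparse graphs by using more information. The followers in \cite{fang2023} need the velocities of their neighbors, or signals computed by them. The recent laws for trees in \cite{zhao2026} and \cite{bautista2026} need no common orientation, but the neighbors exchange one scalar per edge direction.

In this paper we keep the sensing and the linear structure of \cite{source}, and we change only the gains. Firstly, we determine all the shapes with nonzero sides that some gains stabilize. This is a small step beyond Ballantine's theorem. Secondly, and this is our main result, we take any shape whose end vertices differ and in which every three consecutive vertices are distinct, and we construct weights of modulus at most one such that
\begin{equation*}
\|p(t)-p^*\|_\infty\leq\sigma^C\exp\Big(-\frac{\gamma\, t}{\sigma^Cn^3}\Big)\|p(0)-p^*\|_\infty .
\end{equation*}
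The shape parameters $\sigma$ and $\gamma$ are defined in (\ref{eq: par}), and $C$ is an absolute constant. The polygon may be nonconvex, cross itself, or wind many times. Thirdly, we prove that no weights of modulus at most one improve the product of overshoot and time constant by more than a power of $\sigma$.

The idea is to replace the $n-2$ time scales by $O(\log\sigma)$ of them. We cut the chain recursively and use the resulting hierarchical basis, a device from finite elements (\cite{yserentant1986}). Since the sides are complex numbers, a cut at a vertex that lies close to an end of its piece produces a large basis function. The main work is to choose the cuts so that both their depth and the accumulated size of these functions stay small.

Section \ref{sec: not} fixes the class of control laws. In Section \ref{sec: split} we construct the cuts. In Section \ref{sec: main} we derive the gains from them, prove the main theorems, and treat the control of the scale and other sensing graphs. Section \ref{sec: ex} contains examples, and Section \ref{sec: con} concludes.

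\section{Notations and definitions}
\label{sec: not}
We identify the plane with $\CC$. The symbols $T$ and $\dagger$ as superscripts denote the transpose and the conjugate transpose. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and the maximum norms, and for the matrix norms that they induce. The letter $C$ denotes positive absolute constants, which may change from line to line.

A \emph{shape} is a vector $q\in\CC^n$, $n\geq3$, whose sides $\xi_k=q_{k+1}-q_k$, $1\leq k<n$, are nonzero. Its turning angle at the vertex $k\in\{2,\dots,n-1\}$ is $\theta_k=\arg(\xi_k/\xi_{k-1})\in(-\pi,\pi]$. The positions $p_k\in\CC$ of the agents obey $\dot p_1=\dot p_n=0$ and
\begin{equation}
\dot p_k=\alpha_k(p_{k+1}-p_k)+\beta_k(p_{k-1}-p_k),\quad 1<k<n,
\label{eq: law}
\end{equation}
with constant \emph{weights} $\alpha_k,\beta_k\in\CC$. A real $2\times2$ matrix commutes with all rotations exactly when it is the multiplication by a complex number. Hence (\ref{eq: law}) is the most general constant linear feedback of the two relative positions that does not depend on the orientation of the local frames. These frames share only their handedness. We always require $q$ to be an equilibrium, which means that
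\begin{equation}
\alpha_k=g_k/\xi_k,\qquad\beta_k=g_k/\xi_{k-1}
\label{eq: g}
\end{equation}
for some \emph{gains} $g_k\in\CC$. For equal sides, the algorithm of \cite{source} with unit gain is the choice
\begin{equation}
\alpha_k=e^{-\ii\theta_k/2},\qquad\beta_k=e^{\ii\theta_k/2}.
\label{eq: old}
\end{equation}
Multiplying all the weights by a positive number only rescales time. To compare speeds, we call the law \emph{normalized} if $|\alpha_k|,|\beta_k|\leq1$ for all $k$.

Vectors $u\in\CC^{n-2}$ are indexed by $2,\dots,n-1$ and extended by $u_1=u_n=0$. Define the matrices $L$ and $A$ by
\begin{equation}
(Lu)_k=\frac{u_k-u_{k-1}}{\xi_{k-1}}-\frac{u_{k+1}-u_k}{\xi_k},\quad A=\diag(g)L .
\end{equation}
With $\nabla u_k=u_{k+1}-u_k$, summation by parts gives
\begin{equation}
v^TLu=\sum_{k=1}^{n-1}\frac{\nabla v_k\nabla u_k}{\xi_k},
\label{eq: form}
\end{equation}
so that $L^T=L$. If $q_1\neq q_n$, substitution shows that
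\begin{equation}
(L^{-1})_{jk}=(L^{-1})_{kj}=\frac{(q_j-q_1)(q_n-q_k)}{q_n-q_1},\quad j\leq k.
\label{eq: green}
\end{equation}
In that case the end agents select the copy
\begin{equation}
p_k^*=p_1+\frac{p_n-p_1}{q_n-q_1}(q_k-q_1)
\label{eq: star}
\end{equation}
of the shape, and the error $u=p-p^*$ satisfies $\dot u=-Au$. We say that the gains \emph{stabilize} $q$ if $-A$ is Hurwitz. The law has \emph{overshoot} $\Gamma$ and \emph{time constant} $T>0$ if
\begin{equation}
\|e^{-At}\|_\infty\leq\Gamma e^{-t/T}\quad\text{for all }t\geq0.
\label{eq: perf}
\end{equation}

Let $\delta=\min\{|q_j-q_k|:1\leq|j-k|\leq2\}$. We call the shape \emph{nondegenerate} if $q_1\neq q_n$ and $\delta>0$, and we then set
\begin{equation}
\begin{aligned}
\rho&=\frac{\max_k|\xi_k|}{\delta}, &\qquad \gamma&=\frac{|q_n-q_1|}{\delta},\\
\Theta&=\sum_{k=2}^{n-1}|\theta_k|, & \sigma&=1+\rho+\Theta .
\end{aligned}
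\label{eq: par}
\end{equation}
Note that $2\leq\sigma\leq\rho+\pi n$. In particular, numerical factors can be absorbed in $\sigma^C$. Scaling $q$ changes neither these parameters nor the admissible weights, so we take $\delta=1$ for nondegenerate shapes.

\section{Splitting a daisy chain into almost straight pieces}
\label{sec: split}

\subsection{Splitting trees}
A \emph{piece} is an interval of indices $I=[a,b]$ with $1\leq a<b\leq n$. Its turning is $\Theta(I)=\sum_{a<k<b}|\theta_k|$. It is \emph{flat} if $\Theta(I)\leq\pi/6$, and \emph{proper} if $q_a\neq q_b$. Unless another metric is named, distances and diameters of indices refer to the points $q_k$.

A proper piece $[a,b]$ can be \emph{split} at any interior index $c$ with $q_c\neq q_a,q_b$. We call $c$ the \emph{pivot}, and the proper pieces $[a,c]$ and $[c,b]$ the children. The \emph{hat function} of the pivot is
\begin{equation}
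\phi_c(k)=\begin{cases}(q_k-q_a)/(q_c-q_a) & \text{if } a\leq k\leq c,\\
(q_k-q_b)/(q_c-q_b) & \text{if } c\leq k\leq b,\\
0&\text{otherwise.}\end{cases}
\label{eq: hat}
\end{equation}
Repeated splitting of a proper piece produces a \emph{splitting tree}, which is \emph{complete} if all its leaves are flat.

A \emph{branch} is the sequence of pivots on the way from the root to a leaf, and the \emph{depth} of the tree is the largest length of a branch. The \emph{cost} of a branch, or of a segment of it, is the maximum of $1$ and of the products
\begin{equation}
|\phi_{c_1}(c_2)|\,|\phi_{c_2}(c_3)|\cdots|\phi_{c_l}(k)|
\label{eq: cost}
\end{equation}
over all its subsequences $c_1,\dots,c_l$, not necessarily consecutive, and all indices $k$. The cost of a concatenation of segments is at most the product of their costs.

The existence of a complete tree is an elementary fact about triangulations of colored polygons, for which we claim no novelty.

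\begin{lem}
\label{lem: exist}
If $q_1\neq q_n$ and $q$ contains three distinct points, then $[1,n]$ has a splitting tree whose leaves are single sides.
\end{lem}
\begin{pf}
We use induction on $n$. Suppose that some point $q_c$ occurs only once, as is the case for $n=3$. Split at $c$ if it is interior. Then split the right part successively at $n-1,\dots,c+1$, and the left part at $2,\dots,c-1$.

Otherwise, choose $k$ with $q_{k-1}\neq q_{k+1}$, which exists because there are three distinct points. Deleting $q_k$ leaves a shape with the same ends and the same set of points. Take its tree, and split the leaf $[k-1,k+1]$ at $k$. $\blacksquare$
\end{pf}

\subsection{Halving the turning of a piece}
The tree of Lemma \ref{lem: exist} may have depth $n-2$. We would rather split each piece $I=[a,b]$ at a \emph{median}, that is, an interior index $x$ such that $[a,x]$ and $[x,b]$ have turning at most $\Theta(I)/2$. A median exists whenever $I$ has an interior index. We call a subpiece of $I$ \emph{light} if its turning is at most $\Theta(I)/2$. Every subpiece that does not have $x$ in its interior is light.

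The difficulty is that $q_x$ may be close or equal to $q_a$ or $q_b$. The next lemma shows that the only real obstacle is a piece that is concentrated in two clusters.

\begin{lem}
\label{lem: round}
Let $I$ be a proper piece that is not flat, let $r>0$, and let $d$ be a pseudometric on $I$ such that $d(j,k)>0$ implies $q_j\neq q_k$. Then $I$ has a splitting tree of depth at most four with the following properties.
\begin{enumerate}
\item[(i)] Every pivot is at $d$-distance at least $r$ from both ends of the piece that it splits.
\item[(ii)] Every leaf is light, or it is the union of two sets of $d$-diameter at most $8r$.
\end{enumerate}
\end{lem}
\begin{pf}
All distances in this proof refer to $d$. Let $x$ be a median. If every index is within $4r$ of an end of $I$, no split is needed. Otherwise, split at an index farther than $4r$ from both ends. If this index is $x$, we are done. If not, let $[a,b]$ be the child with $x$ in its interior, and note that $d(a,b)>4r$.

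If $d(x,a),d(x,b)\geq r$, split at $x$ and stop. Otherwise we may assume, by symmetry, that $d(x,a)<r$, and so $d(x,b)>3r$. If every index of $[a,b]$ is closer than $2r$ to $a$ or to $b$, stop. Otherwise, split $[a,b]$ at its first index $c$ with $d(c,a),d(c,b)\geq2r$. We have $d(c,x)>r$. If $c<x$, split $[c,b]$ at $x$ and stop.

It remains to treat $[a,c]$ when $c>x$. Each of its indices other than $c$ is closer than $2r$ to $a$ or to $b$. If $d(c,b)\leq3r$, or if none of them is closer than $2r$ to $b$, then $[a,c]$ satisfies (ii). Otherwise, let $c'$ be its first index with $d(c',b)<2r$. Then
\begin{equation*}
d(c',a)>2r,\qquad d(c',c)>r,\qquad d(c',x)>r .
\end{equation*}
Split $[a,c]$ at $c'$. The child $[a,c']$ is the union of $\{c'\}$ and a set of diameter at most $4r$. The child $[c',c]$ is light unless $c'<x$, and in that case we split it at $x$. $\blacksquare$
\end{pf}

\subsection{A tree of logarithmic depth and polynomial cost}
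When two clusters appear, we shrink them in turns, and we square the target ratio after each pair of turns. This schedule is borrowed from the doubling strategy for searching on a line (\cite{baeza1993}).

\begin{prop}
\label{pro: tree}
For every nondegenerate shape, $[1,n]$ has a complete splitting tree of depth at most $C\log\sigma$ in which every branch has cost at most $\sigma^C$.
\end{prop}
\begin{pf}
We grow the tree by \emph{rounds}. A round attaches a tree of depth at most four to a leaf that is not flat. For a given branch, the round is \emph{halving} if the branch passes through a light leaf of the attached tree. The turning never increases along a branch, and it exceeds $\pi/6$ at the start of each round. Hence a branch has at most $C\log\sigma$ halving rounds.

\emph{Step 1: large pieces.} Let $I$ be a non-flat leaf with diameter $D>32\rho$ and median $x$. We give a round in which all leaves are light, and in which the diameter of each new piece is at most $64$ times the distance between its ends. By (\ref{eq: hat}), its hat functions are then bounded by $64$.

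Some index is at distance at least $D/8$ from both ends of $I$. Indeed, otherwise $I$ would be covered by two discs of radius $D/8$ that are joined by a side, and $D\leq D/2+\rho$. Split at such an index. If it is not $x$, let $[a,b]$ be the child with $x$ in its interior. Since $|q_a-q_b|\geq D/8$, we may assume by symmetry that $|q_x-q_b|\geq D/16$. Let $D'=\diam[a,x]>0$. If $|q_x-q_a|\geq D'/64$, split at $x$. Otherwise, let $c$ be the first index after $a$ with $|q_c-q_a|\geq D'/32$. Then $c<x$ and $|q_c-q_a|\leq D'/32+\rho\leq D/16$, so that
\begin{equation*}
|q_c-q_b|\geq D/16,\qquad|q_c-q_x|\geq D'/64 .
\end{equation*}
Split $[a,b]$ at $c$, and then $[c,b]$ at $x$. The pieces $[a,c]$ and $[c,x]$ have diameter at most $D'$, so the round is as claimed. We repeat this step until every non-flat leaf has diameter at most $32\rho$.

\emph{Step 2: the first round of a cycle.} The remaining rounds are grouped in \emph{cycles}. A cycle starts at a non-flat leaf of diameter $D\in[1,32\rho]$, and $D$ keeps this value during the cycle. Apply Lemma \ref{lem: round} with the Euclidean distance and $r=D/64$. The hat functions are again bounded by $64$. The cycle ends at the leaves that are flat, light, or of diameter at most $3D/4$.

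Call a piece \emph{$\epsilon$-polarized} if it is the union of two nonempty sets $U$ and $V$ that have diameter at most $\epsilon D$ and are at distance at least $D/2$ from each other. By (ii), each remaining leaf is $\frac18$-polarized.

\emph{Step 3: a pass.} Consider a non-flat $\epsilon$-polarized piece $U\cup V$, where $1/\epsilon$ is a power of two. A \emph{pass on $U$} repeats the following round as long as possible. Take a non-flat leaf $J\subseteq U\cup V$ that meets both sets and has
\begin{equation*}
\ell=\diam(J\cap U)>\epsilon^2D .
\end{equation*}
Apply Lemma \ref{lem: round} to $J$, with $r=\ell/16$ and the pseudometric
\begin{equation*}
d(j,k)=\begin{cases}|q_j-q_k|&\text{if }j,k\in U,\\ 0&\text{if }j,k\in V,\\ \ell&\text{otherwise.}\end{cases}
\end{equation*}
A new leaf that is not light is the union of two sets of $d$-diameter at most $\ell/2$, and each of them lies in $U$ or in $V$. So this leaf either misses one of $U,V$, or its part in $U$ has diameter at most $\ell/2$. Since $\epsilon^2D<\ell\leq\epsilon D$, a branch has at most $\log_2(1/\epsilon)$ non-halving rounds in the pass.

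We now bound the cost of the pass. For a pivot $c$, let $\ell_c$ be the value of $\ell$ in its round, and put $N_c=1$ on $U$ and $N_c=D/\ell_c$ on $V$. We claim that
\begin{equation}
|\phi_c(k)|\leq16\,N_c(k)/N_c(c),\qquad k\in U\cup V.
\label{eq: N}
\end{equation}
A nonzero value of $\phi_c$ has the form $(q_k-q_e)/(q_c-q_e)$, where $k,e\in J$ and $d(c,e)\geq\ell_c/16$. If $e\in U$, the numerator has modulus at most $\ell_cN_c(k)$. The denominator has modulus at least $\ell_c/16$ for $c\in U$ and at least $D/2$ for $c\in V$, hence at least $\ell_cN_c(c)/16$ in both cases. If $e\in V$, then $c\in U$ because $d(c,e)>0$, and $|\phi_c(k)|\leq2$. This proves (\ref{eq: N}).

Along a branch $\ell_c$ does not increase, so the function $N_c$ does not decrease. A nonzero product (\ref{eq: cost}) within the pass is therefore at most
\begin{equation*}
16^l\,\frac{N_{c_l}(k)}{N_{c_1}(c_1)}\prod_{i=2}^l\frac{N_{c_{i-1}}(c_i)}{N_{c_i}(c_i)}\leq16^l\epsilon^{-2}.
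\end{equation*}

\emph{Step 4: the rest of the cycle.} After the pass on $U$, run the pass on $V$, with the two roles exchanged. Each resulting leaf is flat, or contained in $U$ or in $V$, or $\epsilon^2$-polarized. In the first two cases the cycle ends. In the third case we run both passes on this leaf with $\epsilon^2$ in place of $\epsilon$.

A non-flat piece contains three consecutive indices. If it is $\epsilon$-polarized, two of them belong to the same set, and so $\epsilon D\geq\delta=1$. Thus the cycle ends on every branch. Let $\epsilon_*$ be the last value of $\epsilon$ used in the cycle on a given branch, with $\epsilon_*=1$ if the cycle ends in Step 2. The values used are $\epsilon_*,\epsilon_*^{1/2},\epsilon_*^{1/4},\dots$, and their product is at least $\epsilon_*^2$. Consequently, the passes of the cycle contribute at most $4\log_2(1/\epsilon_*)$ non-halving rounds to the branch. If the cycle contributes $h$ pivots, its cost is at most $64^h\epsilon_*^{-8}$. Whenever a cycle ends at a non-flat leaf, a new cycle starts there.

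\emph{Step 5: summation along a branch.} Let $D_1\geq D_2\geq\dots$ be the diameters at the start of the successive cycles. They lie in $[1,32\rho]$. If cycle $i$ is followed by another one, then its first round is halving or $D_{i+1}\leq3D_i/4$. Hence there are at most $C\log\sigma$ cycles. Moreover, $D_{i+1}\leq\epsilon_{*,i}D_i$, and $1\leq\epsilon_{*,i}D_i$ for the last cycle. Therefore
\begin{equation*}
\prod_i\epsilon_{*,i}^{-1}\leq32\rho .
\end{equation*}
Adding the halving rounds, the first rounds of the cycles and the non-halving rounds of the passes, we get at most $C\log\sigma$ rounds. So the branch has length $h\leq C\log\sigma$, and its cost is at most $64^h(32\rho)^8\leq\sigma^C$. $\blacksquare$
\end{pf}

\section{Controlling general polygonal formations in the plane}
\label{sec: main}

\subsection{Design of the gains}
Let $q_1\neq q_n$, and fix a complete splitting tree of $[1,n]$ with depth $H$. The \emph{level} $h_c\in\{0,\dots,H-1\}$ of a pivot $c$ is the number of pivots that precede it on a branch. Any other inner agent $k$ lies in the interior of exactly one leaf. We call it \emph{ordinary}, and we set $h_k=H$.

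If $k\neq c$ and $\phi_c(k)\neq0$, then $k$ is ordinary or is a pivot below $c$. We can thus define, from the leaves to the root, $\omega_k=\mu_k=1$ for the ordinary agents and
\begin{equation}
\begin{aligned}
\omega_c&=\max\Big\{1,\ \max_{k\neq c}|\phi_c(k)|\,\omega_k\Big\},\\
\mu_c&=n\,72^{H-h_c}\,\omega_c^2
\end{aligned}
\label{eq: mu}
\end{equation}
for the pivots. For the pivot $c$ of a piece $[a,b]$, let
\begin{equation*}
\kappa_c=\frac1{q_c-q_a}+\frac1{q_b-q_c},
\end{equation*}
which is nonzero because $q_a\neq q_b$. Our gains are
\begin{equation}
g_k=\begin{cases}\xi_a/|\xi_a|&\text{if $k$ is interior to a leaf $[a,b]$},\\
|\kappa_k|/(\mu_k\kappa_k)&\text{if $k$ is a pivot.}\end{cases}
\label{eq: gains}
\end{equation}
In both cases $|g_k|=1/\mu_k\leq1$. For a side $\xi_k$ of a leaf $[a,b]$, put $\tau_k=\xi_a/(|\xi_a|\xi_k)$. The leaf is flat, so $|\arg\tau_k|\leq\pi/6$.

Let $S=\diag(g_k^{-1/2})$, with the same square root for all the agents in the interior of a leaf, and let
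\begin{equation*}
\Sigma=\{s\in\CC\setminus\{0\}:|\arg s|\leq7\pi/12\}.
\end{equation*}

\begin{prop}
\label{pro: sector}
With the gains (\ref{eq: gains}), the matrix $-A$ is Hurwitz. For every $s\in\Sigma$, the matrix $sI+A$ is invertible and
\begin{equation}
\|S(sI+A)^{-1}S^{-1}\|\leq12/|s|.
\label{eq: l2}
\end{equation}
\end{prop}
\begin{pf}
Let $\Phi$ be the matrix whose column $k$ is $\phi_k$ if $k$ is a pivot, and the $k$th unit vector if $k$ is ordinary. Put $P=S\Phi S^{-1}$ and $K=S^{-1}\Phi^TL\Phi S^{-1}$. Since $A=S^{-2}L$,
\begin{equation}
P^TS(sI+A)S^{-1}P=sP^TP+K.
\label{eq: cong}
\end{equation}

We first compute $K$. Associate each pivot with the piece that it splits, and each ordinary agent with its leaf. Two such pieces are nested or have no common side. In the latter case, the form (\ref{eq: form}) vanishes on the two columns. In the interior of the piece of a pivot $c$, the vector $L\phi_c$ vanishes except for the entry $\kappa_c$ at $c$. So the form also vanishes on columns whose pieces are strictly nested. Hence $K$ is block diagonal, and
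\begin{equation*}
y^\dagger Ky=\sum_{c}\frac{|\kappa_c|}{\mu_c}|y_c|^2+\sum_{J=[a,b]}\ \sum_{k=a}^{b-1}\tau_k|\nabla y^J_k|^2 .
\end{equation*}
Here $c$ runs over the pivots, $J$ runs over the leaves, and $y^J$ equals $y$ in the interior of $J$ and zero elsewhere. It follows that $y^\dagger Ky$ lies in the sector $|\arg z|\leq\pi/6$.

Next we show that $P$ is close to the identity. Write $P=I+\sum_{j\geq1}X_j$, where $X_j$ collects the entries $(k,c)$ with $h_k-h_c=j$. Only the columns of pivots are nonzero in $X_j$. The pieces of the pivots of one level have disjoint interiors. Thus each row of $X_j$ has at most one nonzero entry, and the columns of $X_j$ are orthogonal. By (\ref{eq: mu}), the squared modulus $\mu_k|\phi_c(k)|^2/\mu_c$ of an entry is at most $72^{-j}$ if $k$ is a pivot, and at most $72^{-j}/n$ if $k$ is ordinary. Column $c$ involves at most $2^j$ pivots if $h_c+j<H$, and at most $n$ ordinary agents if $h_c+j=H$. Therefore $\|X_j\|\leq6^{-j}$, which gives
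\begin{equation*}
\|P-I\|\leq\tfrac15,\qquad\|P^TP-I\|\leq\tfrac{11}{25}<\tfrac12 .
\end{equation*}

For a unit vector $y$, the number $y^\dagger P^TPy$ thus has modulus at least $1/2$ and argument in $[-\pi/6,\pi/6]$. For $s\in\Sigma$, the angle between $s\,y^\dagger P^TPy$ and $y^\dagger Ky$ is at most $11\pi/12$. Hence
\begin{equation*}
|y^\dagger(sP^TP+K)y|\geq\sin(\pi/12)\,|s|/2\geq|s|/8 .
\end{equation*}
So $\|(sP^TP+K)^{-1}\|\leq8/|s|$, and (\ref{eq: l2}) follows from (\ref{eq: cong}) and $\|P\|\leq6/5$. Finally, $A$ is invertible by (\ref{eq: green}), and $\Sigma\cup\{0\}$ contains the closed right half-plane. $\blacksquare$
\end{pf}

\subsection{The shapes that can be stabilized}

\begin{thm}
\label{th: iff}
A shape $q$ is stabilized by some law (\ref{eq: law})--(\ref{eq: g}) if and only if $q_1\neq q_n$ and $q$ contains at least three distinct points.
\end{thm}
\begin{pf}
Sufficiency follows from Lemma \ref{lem: exist} and Proposition \ref{pro: sector}. If $q_1=q_n$, the nonzero vector with entries $q_k-q_1$ is in the kernel of $A$ for all gains. If $q$ contains only two points, then $\xi_k=-\xi_{k-1}$ for all $k$. The diagonal of $A$ then vanishes, and a matrix with zero trace is not Hurwitz. $\blacksquare$
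\end{pf}

\begin{remark}
For equal sides and a common angle $\theta^*\in(-\pi,\pi)$, Theorem \ref{th: iff} excludes only the nonzero multiples of $2\pi/(n-1)$, at which the chain closes. The main theorem of \cite{source} is printed with the condition $|\theta^*|\leq2\pi/(n-1)$. This inequality should be read as strict, since the eigenvalue formula in its proof gives a zero eigenvalue at equality.
\end{remark}

\subsection{Convergence time with bounded weights}
To bound the error of every single agent, we need an estimate in the maximum norm on a flat piece. Its proof is a discrete version of the method of exponential weights for heat kernels (see \cite{davies1989}, and \cite{auscher1998} for complex coefficients).

\begin{lem}
\label{lem: flat}
Let $s\in\Sigma$, and let $|\arg\tau_k|\leq\pi/6$ and $1/\rho\leq|\tau_k|\leq1$ for $a\leq k<b$. If $w_a=w_b=0$ and
\begin{equation}
sw_k+\tau_{k-1}\nabla w_{k-1}-\tau_k\nabla w_k=F_k,\quad a<k<b,
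\label{eq: w}
\end{equation}
then $\|w\|_\infty\leq120\sqrt\rho\,\|F\|_\infty/|s|$.
\end{lem}
\begin{pf}
We have $|s|\|w\|_\infty\leq\|F\|_\infty+4\|w\|_\infty$, which settles the case $|s|\geq8$. For $|s|<8$, fix $j\in[a,b]$ and put $\eta=\sqrt{|s|}/8<1$ and $\psi_k=e^{-\eta|k-j|}$. Then
\begin{equation*}
\sum\psi_k\leq3/\eta,\qquad|\nabla\psi_k|\leq2\eta\min\{\psi_k,\psi_{k+1}\}.
\end{equation*}
Multiply (\ref{eq: w}) by $\psi_k\overline{w_k}$ and sum by parts to obtain
\begin{multline*}
s\sum\psi_k|w_k|^2+\sum\tau_k\psi_k|\nabla w_k|^2\\
=\sum\psi_kF_k\overline{w_k}-\sum\tau_k\nabla\psi_k\nabla w_k\overline{w_{k+1}} .
\end{multline*}
Let $E=|s|\sum\psi_k|w_k|^2+\sum|\tau_k|\psi_k|\nabla w_k|^2$. All the terms on the left lie in a sector of opening $3\pi/4$, so the left side has modulus at least $\cos(3\pi/8)E\geq3E/8$. By the Cauchy--Schwarz inequality, the two sums on the right have moduli at most $\|F\|_\infty\sqrt{3E/(\eta|s|)}$ and $\eta E/\sqrt{|s|}=E/8$, respectively. Hence
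\begin{equation*}
E\leq48\|F\|_\infty^2/(\eta|s|).
\end{equation*}
Finally, $w_j=-\sum_{k=j}^{b-1}\nabla(\psi w)_k$, and therefore
\begin{align*}
|w_j|&\leq\sum\psi_k|\nabla w_k|+2\eta\sum\psi_k|w_k|\\
&\leq\sqrt{3E/\eta}\,\big(\sqrt\rho+\tfrac14\big)\leq120\sqrt\rho\,\|F\|_\infty/|s| .\quad\blacksquare
\end{align*}
\end{pf}

We can now prove the main result.

\begin{thm}
\label{th: main}
There is an absolute constant $C$ such that the following holds for every $n\geq3$ and every nondegenerate shape $q\in\CC^n$.
\begin{enumerate}
\item[(a)] The gains (\ref{eq: gains}), computed on the tree of Proposition \ref{pro: tree}, define a normalized law that satisfies (\ref{eq: perf}) with
\begin{equation*}
\Gamma\leq\sigma^C,\qquad T\leq\sigma^C\,\frac{n^3}{\gamma}.
\end{equation*}
\item[(b)] Every normalized law (\ref{eq: law})--(\ref{eq: g}) that satisfies (\ref{eq: perf}) has
\begin{equation*}
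\Gamma T\geq\frac{1}{54000\,\sigma^4}\,\frac{n^3}{\gamma}.
\end{equation*}
\end{enumerate}
\end{thm}
\begin{pf}
(a) The law is normalized because $|g_k|\leq1$ and all the sides have length at least $\delta=1$. Unrolling (\ref{eq: mu}) shows that $\omega_c$ is $1$ or a product (\ref{eq: cost}) along a branch. Hence $\omega_c\leq\sigma^C$. There are fewer than $2^H$ pivots and $H\leq C\log\sigma$, so
\begin{equation}
\bar\mu=\sum_{k=2}^{n-1}\mu_k\leq\sigma^Cn.
\label{eq: mass}
\end{equation}

Let $s\in\Sigma$ and $(sI+A)u=f$ with $\|f\|_\infty\leq1$. For a pivot $c$ we have $\mu_c\geq n$, and (\ref{eq: l2}) gives
\begin{equation*}
\sqrt n\,|u_c|\leq\|Su\|\leq12\|Sf\|/|s|\leq12\sqrt{\bar\mu}/|s| .
\end{equation*}
The ends of a leaf $[a,b]$ are pivots or ends of the chain, so $|u_a|,|u_b|\leq\sigma^C/|s|$. On this leaf, define
\begin{equation*}
v_k=u_a+(u_b-u_a)\frac{q_k-q_a}{q_b-q_a}.
\end{equation*}
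Flatness gives $|q_b-q_a|\geq\cos(\pi/6)\sum_{k=a}^{b-1}|\xi_k|$, and so $|v_k|\leq\sigma^C/|s|$. Since $\tau_k\nabla v_k$ is constant, $w=u-v$ satisfies (\ref{eq: w}) with $F=f-sv$, and $\|F\|_\infty\leq\sigma^C$. Applying Lemma \ref{lem: flat} on each leaf, we find $R\in[1,\sigma^C]$ such that
\begin{equation}
\|(sI+A)^{-1}\|_\infty\leq R/|s|,\qquad s\in\Sigma.
\label{eq: res}
\end{equation}

Near the origin we use (\ref{eq: green}) and (\ref{eq: mass}), which give
\begin{equation*}
\|A^{-1}\|_\infty\leq T_0,\qquad T_0=(n\rho)^2\bar\mu/\gamma\leq\sigma^Cn^3/\gamma .
\end{equation*}
Put $r=1/(2T_0)$. By the Neumann series, $sI+A$ is invertible for $|s|\leq r$, with $\|(sI+A)^{-1}\|_\infty\leq1/r$.

For $t>0$ we have
\begin{equation*}
e^{-At}=\frac1{2\pi\ii}\int e^{st}(sI+A)^{-1}\,\mathrm ds ,
\end{equation*}
where the contour consists of the two rays $\arg s=\pm7\pi/12$ outside a circle centered at $0$, joined by an arc of this circle as follows. If $rt\geq1$, we take the arc of radius $r$ through $-r$. Then $\operatorname{Re}s\leq-|s|/4$ on the whole contour, and
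\begin{align*}
\|e^{-At}\|_\infty&\leq\frac R\pi\int_r^\infty e^{-xt/4}\frac{\mathrm dx}x+e^{-rt/4}\\
&\leq(4R/\pi+1)e^{-rt/4}.
\end{align*}
If $rt<1$, we take the arc of radius $1/t$ through $1/t$, and (\ref{eq: res}) gives $\|e^{-At}\|_\infty\leq(4/\pi+e)R\leq4R$. In both cases $\|e^{-At}\|_\infty\leq6Re^{-rt/4}$. This is (\ref{eq: perf}) with $\Gamma=6R$ and $T=8T_0$.

(b) From $A^{-1}=\int_0^\infty e^{-At}\mathrm dt$ we get $\|A^{-1}\|_\infty\leq\Gamma T$. A normalized law has $|g_k|\leq\rho$, and $L^{-1}=A^{-1}\diag(g)$. Therefore
\begin{equation}
\|L^{-1}\|_\infty\leq\rho\,\Gamma T .
\label{eq: low}
\end{equation}

Cut the chain from left to right into flat pieces, each as long as possible. Each piece $[a,b]$ but the last has $\sum_{a<k\leq b}|\theta_k|>\pi/6$, so there are at most $1+6\Theta/\pi\leq2\sigma$ pieces. One of them, which we call $[a,b]$, has $b-a\geq(n-1)/(2\sigma)\geq n/(3\sigma)$. In this piece $|q_j-q_k|\geq|j-k|/2$.

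Let $m=\lfloor(b-a)/3\rfloor$, and suppose that $m\geq1$. One index $j\in\{a,a+m\}$ has $|q_j-q_1|\geq m/4$. For each $i=1,\dots,m$, one index $k\in\{a+m+i,a+2m+i\}$ has $|q_n-q_k|\geq m/4$. These $m$ indices $k$ are distinct and satisfy $1<j<k<n$. By (\ref{eq: green}), the moduli in row $j$ of $L^{-1}$ add up to at least $m^3/(16\gamma)$. If $m=0$, we use $|(L^{-1})_{2,n-1}|\geq1/\gamma$ instead. Since $\max\{m,1\}\geq(b-a)/5$, in both cases
\begin{equation*}
\|L^{-1}\|_\infty\geq\frac1{16\gamma}\Big(\frac n{15\sigma}\Big)^3 .
\end{equation*}
Together with (\ref{eq: low}) and $\rho\leq\sigma$, this proves (b). $\blacksquare$
\end{pf}

\begin{remark}
Since $\sigma\leq\rho+\pi n$, the bounds in (a) are polynomial in $n$, $\rho$ and $1/\gamma$ for every nondegenerate shape. Apart from the two ends, no separation is needed between vertices that are more than two steps apart. If $\rho$ and $\Theta$ are bounded, then the overshoot is bounded independently of $n$, and the smallest possible value of $\Gamma T$ has the exact order $n^3/\gamma$.
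\end{remark}

\begin{remark}
The gains are computed once, from the whole shape. During operation, an agent stores two complex numbers and uses only its own two measurements. The constant $C$ that results from our proof is large, and we have not tried to optimize it. Note also that (b) bounds the product $\Gamma T$, and not the eigenvalues alone.
\end{remark}

\subsection{Setting the scale with the end agents}
The scale can be controlled as in \cite{source}. Suppose that the end agents sense each other, start at different points, and follow
\begin{equation*}
\dot p_1=-\dot p_n=(|p_n-p_1|^2-d_0^2)(p_n-p_1),\qquad d_0>0 .
\end{equation*}
Then $y=|p_n-p_1|^2$ solves $\dot y=-4y(y-d_0^2)$. Hence $y\to d_0^2$ and $\dot p_1,\dot p_n\to0$ exponentially. The copy (\ref{eq: star}) now moves, and the error obeys $\dot u=-Au-\dot p^*$ with an exponentially decaying input. For any stabilizing gains, the agents therefore converge exponentially to a copy of $q$ with $|p_n-p_1|=d_0$.

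\subsection{Other sensing graphs}
Theorem \ref{th: main} also gives a rate for the complex Laplacian laws of \cite{lin2013,lin2014} with two leaders, without any genericity assumption.

\begin{cor}
\label{cor: graph}
Consider an undirected graph on $\{1,\dots,n\}$, with neighbor sets $\mathcal N_k$, in which each vertex $k\neq1,n$ is joined to $1$ and to $n$ by two paths that share only $k$. Let $q_1,\dots,q_n$ be distinct, and let $\Delta$ be the ratio of their largest to their smallest distance. Then there are complex weights with $|w_{kj}|\leq1$ such that the solutions of $\dot p_1=\dot p_n=0$ and
\begin{equation*}
\dot p_k=\sum_{j\in\mathcal N_k}w_{kj}(p_j-p_k),\qquad1<k<n,
\end{equation*}
converge to (\ref{eq: star}), and all the eigenvalues of the error dynamics have real part at most $-(n\Delta)^{-C}$.
\end{cor}
\begin{pf}
Start with the set $\mathcal W=\{1,n\}$. Take a vertex outside $\mathcal W$, and follow its two paths until they first meet $\mathcal W$. This gives a daisy chain with two different ends in $\mathcal W$ and its interior outside $\mathcal W$. Give its inner agents the weights of Theorem \ref{th: main}(a), and zero weights on their other links. Add them to $\mathcal W$ and repeat.

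The copy (\ref{eq: star}) is an equilibrium, and the error dynamics are block triangular, with one diagonal block for each chain. Each chain has $\sigma\leq\Delta+\pi n$ and $\gamma\geq1/\Delta$. By (\ref{eq: perf}), the eigenvalues of its block have real part at most $-1/T\leq-(n\Delta)^{-C}$. $\blacksquare$
\end{pf}
The corollary concerns only the asymptotic rate, because the overshoots of successive chains may accumulate.

\section{Examples}
\label{sec: ex}
The first example shows that the weights (\ref{eq: old}) have to be changed, even for convex polygons with equal sides. Take the rhombus $q=(0,1,1+e^{\ii\theta},e^{\ii\theta})$ with $0<\theta\leq\pi/2$, whose turning angles are $\theta$ and $\pi-\theta$. The weights (\ref{eq: old}) give
\begin{equation*}
A=\begin{bmatrix}2\cos(\theta/2)&-e^{-\ii\theta/2}\\-e^{\ii(\pi-\theta)/2}&2\sin(\theta/2)\end{bmatrix},
\end{equation*}
with $\operatorname{tr}A=2\sqrt{1+\sin\theta}$ and $\det A=\sin\theta-\ii\cos\theta$. For a $2\times2$ matrix with positive trace, $-A$ is Hurwitz exactly when
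\begin{equation*}
(\operatorname{Im}\det A)^2<(\operatorname{tr}A)^2\operatorname{Re}\det A .
\end{equation*}
Here this condition reads $\sin\theta>1/5$, so thin rhombi are unstable. Theorem \ref{th: iff} says that other gains succeed. Indeed, $g_2=1$ and $g_3=-1$ give $\operatorname{tr}A=2$ and $\det A=1$ for every $\theta$.

Next, fix $\varepsilon\in(0,\pi/3]$, and consider polygons whose $n$ sides, including the closing one, are equal and whose angles satisfy $|\theta_k|\leq\pi-\varepsilon$. They have
\begin{equation*}
1\leq\gamma=\rho\leq\frac{1}{2\sin(\varepsilon/2)} .
\end{equation*}
By Theorem \ref{th: main}, all of them are stabilized with an overshoot and a time constant that are polynomial in $n$. This includes star polygons. The convex ones have $\Theta\leq2\pi$, and so $\Gamma=O(1)$ and $T=O(n^3)$, with constants that depend only on $\varepsilon$. For comparison, the eigenvalue formula of \cite{source} gives the regular polygon the decay rate
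\begin{equation*}
2\cos\frac\pi n-2\cos\frac\pi{n-1}\sim\frac{2\pi^2}{n^3}.
\end{equation*}
Thus every convex polygon of this family is reached as fast, up to a constant, as the regular polygon under (\ref{eq: old}). By Theorem \ref{th: main}(b), no normalized law with bounded overshoot has a time constant of smaller order.

\section{Conclusions}
\label{sec: con}
With suitable gains, constant linear feedback on a daisy chain stabilizes every shape that has nonzero sides, different ends and three distinct points. For nondegenerate shapes, a hierarchy of $O(\log\sigma)$ time scales achieves this with bounded weights, overshoot at most $\sigma^C$ and time constant at most $\sigma^Cn^3/\gamma$. The product of these two quantities is optimal up to a power of $\sigma$. The best power of $\sigma$ remains open, and so does the question of whether comparable gains can be computed by the agents from local knowledge of the shape.

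\end{document}
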